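# The Normalizing Constant of the Cross-Validated Likelihood in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marron's modification of likelihood cross-validation has the form of a Poisson likelihood for the observations in an interval, although each observation is used to predict all the others. Its total mass is computed here. For every bounded nonnegative kernel, the mass is the reciprocal of a Carleman–Fredholm determinant, whatever the data outside the interval. The normalized criterion is the exact likelihood of a cluster process, and it gives finite sample inference without sample splitting. Its maximizer, over a wide enough polynomial range of bandwidths, is then studied under Marron's assumptions, for densities not linear on the interval. For a nonnegative kernel, this bandwidth is asymptotically efficient if the kernel is one-sided, and otherwise it is efficient for no such density. Finally, for every continuous, symmetric, compactly supported kernel of order higher than two, the mass is infinite at all small bandwidths.

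*AMS Subject Classification:* Primary 62G07, Secondary 62G20, 60G55.

*Keywords:* Kernel estimator, bandwidth, cross-validation, Fredholm determinant, cluster process, higher order kernel.

## 1. Introduction

Suppose that a density $f$ on the line is to be estimated from a sample $X_1,\dots,X_n$. For a kernel $K$ with $\int K=1$ and a bandwidth $h>0$, write $K_h(u)=h^{-1}K(u/h)$. The kernel estimator and its leave one out versions are

$$\hat f(x,h)=\frac1n\sum_i K_h(x-X_i),\qquad \hat f_j(x,h)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).$$

Habbema, Hermans and van den Broek (1974) chose $h$ to maximize $\prod_j\hat f_j(X_j,h)$. This choice is very sensitive to the tails of $f$. Restricting the product to an interval $A=[a,b]$ removes the sensitivity, but Hall (1982) found that the endpoints then distort the bandwidth. Following suggestions of Ruppert and Bloomfield, Marron (1984) arrived at the "estimated likelihood"

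$$\hat L(h)=\prod_{j=1}^n \hat f_j^+(X_j,h)^{1_A(X_j)}e^{-\rho(X_j)},\qquad \rho(y)=\int_AK_h(x-y)\,dx, \tag{1.1}$$

where the positive part accommodates kernels with negative values. He showed that its maximizer is asymptotically efficient for

$$\mathrm{MISE}(h)=E\int_A[\hat f(x,h)-f(x)]^2f(x)^{-1}dx. \tag{1.2}$$

This paper asks whether (1.1) deserves its name. Is it a probability density for the observations in $A$? If not, what is its total mass, and what does maximum likelihood do once that mass is divided out?

The theory of likelihood cross-validation, as in Chow, Geman and Wu (1983) and Hall (1987), treats the criterion as an estimate of a loss. Bayesian bandwidth selectors, such as those of Brewer (2000) and Zhang, King and Hyndman (2006), use it in place of a likelihood. I know of no earlier calculation of its mass. There is little reason to expect a formula, since $X_i$ predicts $X_j$ while $X_j$ predicts $X_i$, and the chain rule does not apply. The original product is translation invariant, so it is not even integrable.

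It will be seen that the factor $e^{-\rho}$, which was introduced to cure an endpoint effect, is just what makes the integral explicit. For bounded nonnegative kernels, the mass is a determinant depending only on $K$, $h$ and $b-a$ (Theorem 1). This yields finite sample bounds valid for every $f$ (Theorem 2). Under Marron's assumptions, and for $f$ not linear on $A$, dividing by the mass destroys efficiency unless the kernel is one-sided (Theorem 3). For continuous, symmetric, compactly supported kernels of higher order, the mass is infinite at small bandwidths (Theorem 4).

The decomposition into trees and cycles behind Theorem 1 is classical. It is the one in Gessel's (1987) proof of the inversion formula of Good (1960), which Jansen, Kuna and Tsagkarogiannis (2020) extend to formal power series with a continuum of types. The tree part is the cluster representation of Hawkes and Oakes (1974), and the asymptotics of the determinant follow Kac (1954). The determinant plays the role of the Jacobian in Whittle's (1954) bilateral autoregression. The new points are the identification of (1.1) with this structure, its statistical consequences, and the barrier for higher order kernels, whose proof uses an obstacle problem.

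Section 2 formulates the question. The theorems are stated in section 3 and discussed in section 4. The proofs occupy sections 5 to 7.

## 2. Normalization of cross-validation

Let $\xi$ be the set of observations in $A$, let $N$ be their number, and let $\zeta$ be the set of observations outside $A$. Then $(n-1)^N\hat L(h)$ equals

$$L_h(\xi\mid\zeta)=\prod_{x\in\xi}\Big[\sum_{y\in\xi\cup\zeta,\ y\ne x}K_h(x-y)\Big]^+\exp\Big(-\sum_{y\in\xi\cup\zeta}\rho(y)\Big). \tag{2.1}$$

The factor $(n-1)^N$ does not involve $h$, and (2.1) makes sense for any finite sets $\xi\subset A$ and $\zeta\subset A^c$. Functions of $\xi$ will be integrated by the usual rule for point patterns,

$$\int F(\xi)\,d\xi=\sum_{m=0}^\infty\frac1{m!}\int_{A^m}F(\{x_1,\dots,x_m\})\,dx_1\cdots dx_m. \tag{2.2}$$

On this scale the likelihood of a Poisson process with intensity $\beta$,

$$\Pi_\beta(\xi)=\prod_{x\in\xi}\beta(x)\,\exp\Big(-\int_A\beta\Big),$$

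has integral one. Note that (2.1) is this likelihood with $\beta$ replaced by a kernel estimate, each point being left out of its own factor. The total mass of the estimated likelihood is therefore defined as

$$Z(h,\zeta)=\int L_h(\xi\mid\zeta)\,d\xi .$$

An example shows what to expect. Put $\ell=b-a$, let $K$ be uniform on $[-1,1]$, and take $h\ge\ell$. With $\theta=\ell/(2h)$ and $z=\sum_{y\in\zeta}\rho(y)$, an identity of Jensen (1902) gives

$$Z(h,\zeta)=\sum_{m\ge0}\frac{[z+(m-1)\theta]^m}{m!}\,e^{-z-m\theta}=\frac{e^{-\theta}}{1-\theta}=\exp\sum_{k\ge2}\frac{\theta^k}{k}.$$

Thus the mass exceeds one, but the outside data have disappeared from it.

To see why, multiply out the product in (2.1). Each term assigns to every $x\in\xi$ a "parent" $y\ne x$. Following parents, one either leaves $A$ or enters a cycle. The terms without cycles describe a branching process started from $\zeta$, in which $y$ has a Poisson number of children with mean $\rho(y)$. These terms have total mass one. The excess comes from the cycles, and a cycle of length $k\ge 2$ has weight

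$$t_k(h)=\int_{A^k}K_h(x_1-x_2)K_h(x_2-x_3)\cdots K_h(x_k-x_1)\,dx_1\cdots dx_k .$$

Leaving one out removes only the cycles of length one. This suggests defining

$$\Lambda(h)=\sum_{k\ge2}\frac{t_k(h)}k,\qquad \tilde L(h)=\hat L(h)\,e^{-\Lambda(h)}. \tag{2.3}$$

## 3. Normalization and efficiency theorems

Let $K^{*k}$ denote the $k$-fold convolution of $K$, and put

$$\kappa=\sum_{k\ge2}\frac{K^{*k}(0)}k,\qquad V=\ell\int K^2,\qquad \gamma=1+\frac{2\kappa}{\int K^2}. \tag{3.1}$$

Call $K$ *one-sided* if it vanishes almost everywhere on $(-\infty,0)$ or on $(0,\infty)$.

**Theorem 1.** *Let $K$ be a bounded probability density.*

*(i) For every $h>0$ and every finite $\zeta\subset A^c$,*

$$Z(h,\zeta)=e^{\Lambda(h)}<\infty .$$

*(ii) The constant $\kappa$ is finite, and $h\Lambda(h)$ increases to $\ell\kappa$ as $h\downarrow0$. Moreover $\kappa=0$ if and only if $K$ is one-sided.*

If $G$ is the operator with kernel $K_h(x-y)$ on $L^2(A)$, then $t_k(h)=\operatorname{tr}G^k$. So (i) says that $Z=1/\det_2(I-G)$, where $\det_2$ is the Carleman–Fredholm determinant.

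Next the estimated likelihood is compared with the true one. Define

$$W(h)=L_h(\xi\mid\zeta)\big/\Pi_{nf}(\xi).$$

**Theorem 2.** *Let $K$ be a bounded probability density, let $f$ be any density, and fix $h>0$. If the sample size is Poisson with mean $n$, then*

$$E\,W(h)\le e^{\Lambda(h)}, \tag{3.2}$$

*with equality when $f>0$ almost everywhere on $A$. Also, for every $t>0$,*

$$P\Big[\log W(h)\ge\sqrt{2tV/h}+t\Big]\le e^{-t}. \tag{3.3}$$

*If the sample size is exactly $n$, both inequalities hold with their right sides multiplied by $e\sqrt n$.*

For the asymptotic theory the sample size is $n$, and the following assumptions are made:

(3.4) $f$ is Hölder continuous with exponent $\alpha\in(0,1]$, and is positive on $A$;

(3.5) $K$ is Hölder continuous and compactly supported;

(3.6) $h$ ranges over $H_n=[n^{-1+\delta},n^{-\delta}]$, for a small $\delta>0$.

Let $R=\int_Af-n^{-1}\sum_j1_A(X_j)\log f(X_j)$. Under these assumptions, Theorem 1 of Marron (1984), in the form of his equation (3.6), states that

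$$\sup_{h\in H_n}\left|\frac{-2n^{-1}\log\hat L(h)-2R-\mathrm{MISE}(h)}{\mathrm{MISE}(h)}\right|\to0\quad\text{in probability.} \tag{3.7}$$

Define the squared bias, and the approximate error at sample size $t$, by

$$s_f(h)=\int_A(K_h*f-f)^2f^{-1},\qquad M_t(h)=\frac V{th}+s_f(h).$$

Let $h_0$ minimize MISE over $H_n$. Let $\tilde h$ maximize $\tilde L$ over $H_n$, so that by Theorem 1 it is a genuine conditional maximum likelihood estimator.

**Theorem 3.** *Assume (3.4)–(3.6), with $K\ge0$, with $f$ not linear on $A$, and with $\delta<\alpha/(4\alpha+2)$. Then the following hold, all limits being in probability.*

*(i) The bandwidth $\tilde h$ is efficient for the sample size $n/\gamma$:*

$$M_{n/\gamma}(\tilde h)\Big/\min_{H_n}M_{n/\gamma}\to1 .$$

*(ii) $\mathrm{MISE}(\tilde h)/\mathrm{MISE}(h_0)\to1$ if and only if $K$ is one-sided.*

*(iii) If $s_f(h)\sim b_0h^{2p}$ as $h\to0$, for some $b_0,p>0$, then*

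$$\frac{\tilde h}{h_0}\to\gamma^{1/(2p+1)},\qquad \frac{\mathrm{MISE}(\tilde h)}{\mathrm{MISE}(h_0)}\to\frac{2p+\gamma}{(2p+1)\,\gamma^{1/(2p+1)}} .$$

Part (ii) holds for each individual $f$, however irregular $s_f$ may be. So with a two-sided kernel, cross-validation is efficient only because it omits its normalizing constant.

It remains to consider the kernels for which the positive part in (1.1) was introduced.

**Theorem 4.** *Let $K$ be continuous, symmetric and compactly supported, with $\int K=1$ and $\int u^2K(u)\,du\le0$. There is an $h_1>0$ such that, for every $h\le h_1$:*

*(i) $Z(h,\zeta)=\infty$ for every finite $\zeta\subset A^c$;*

*(ii) there are a bounded density $f$ supported in $A$, and a constant $J>0$, such that $n^{-1}\log W(h)\to J$ almost surely for samples of size $n$ from $f$.*

Thus, at a fixed bandwidth, a higher order kernel estimator can beat the true density by a factor exponential in $n$, in spite of cross-validation. By (3.3), no bounded nonnegative kernel can do this.

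## 4. Remarks

**Remark 4.1.** The proof of Theorem 1 shows how to sample from $e^{-\Lambda(h)}L_h(\cdot\mid\zeta)$. First draw a Poisson collection of cycles, those of length $k\ge2$ having intensity $k^{-1}K_h(x_1-x_2)\cdots K_h(x_k-x_1)$ on $A^k$. Then let each point $y$ of these cycles and of $\zeta$ have children in $A$ with intensity $K_h(\cdot-y)$, and let the children reproduce in the same way. The cycles and all descendants together form $\xi$.

For one-sided $K$ there are no cycles, and the model is a critical Hawkes process without immigrants, of the kind studied by Brémaud and Massoulié (2001). In that case (3.7) says that fitting its time scale to independent observations produces an efficient bandwidth.

**Remark 4.2.** The universal inference of Wasserman, Ramdas and Balakrishnan (2020) obtains valid likelihood ratios by splitting the sample or by putting it in sequence. Theorem 2 does so with the leave one out estimator, which is symmetric in the data. For any prior $\pi$ on $h$ and any class $\mathcal F$ of densities,

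$$\int e^{-\Lambda(h)}L_h(\xi\mid\zeta)\,\pi(dh)\Big/\sup_{g\in\mathcal F}\Pi_{ng}(\xi)$$

has expectation at most one under Poisson sampling from any $f\in\mathcal F$. Rejecting when it exceeds $1/\varepsilon$ is a test of level $\varepsilon$. The correction $\Lambda(h)$ can be computed before the data are seen.

**Remark 4.3.** For a symmetric nonnegative kernel, the term $k=2$ of $\kappa$ is $\frac12\int K^2$ and the term $k=4$ is positive. Hence $\gamma>2$, and maximum likelihood behaves as though more than half of the sample were missing.

For the Epanechnikov kernel, summing the first three terms and using an Edgeworth approximation for the rest gives $\kappa\approx1.41$ and $\gamma\approx5.7$. With $p=2$, the bandwidth is then about 42 percent too large, and its MISE about 37 percent too large. By Theorem 3(i), the ratio of errors is always at most $\gamma+o_p(1)$, so the rate of convergence is not affected.

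**Remark 4.4.** The proofs of Theorems 1(i) and 2 apply to any bounded Borel set $A\subset\mathbb R^d$, with $V/h$ replaced by $|A|\int K_h^2$. With $\zeta$ empty, (2.1) is the criterion without edge correction that is used for spatial intensity estimation; see Cronie and van Lieshout (2018).

**Remark 4.5.** Theorem 4 does not conflict with (3.7), because the density in (ii) vanishes on part of $A$. The trouble is that (1.1) truncates the estimator in the product but not in the exponent, so negative mass placed where there are no data is rewarded. Theorems 1 and 4 leave open the kernels with negative values that are asymmetric or have a positive second moment. The restriction to $H_n$ in Theorem 3 is inherited from (3.7).

## 5. Proof of Theorems 1 and 2

Throughout, $C$ and $c$ denote positive constants, and $\chi$ is the Fourier transform of $K$. For $k\ge2$ the function $K^{*k}$ is continuous, and

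$$\|K^{*k}\|_\infty\le\frac1{2\pi}\int|\chi|^k\le\min\Big(\int K^2,\ Ck^{-1/2}\Big). \tag{5.1}$$

The last bound holds because $\chi\in L^2$, while $|\chi(\omega)|\le e^{-c\min(\omega^2,1)}$ for any probability density. Hence $\kappa<\infty$.

Substituting $u_i=(x_i-x_{i+1})/h$ gives

$$h\,t_k(h)=\int K(u_1)\cdots K(u_{k-1})K(-u_1-\dots-u_{k-1})\,[\ell-h\operatorname{ran}(u)]^+du, \tag{5.2}$$

where $\operatorname{ran}(u)$ is the range of the partial sums $0,\ u_1,\ u_1+u_2,\dots$. By monotone convergence, $ht_k(h)\uparrow\ell K^{*k}(0)$ and $h\Lambda(h)\uparrow\ell\kappa$ as $h\downarrow0$.

If $K$ is one-sided, then every $K^{*k}(0)$ vanishes. Otherwise the continuous function $K^{*2}$ is positive near some rational $u>0$ and near some rational $v<0$. Choose positive integers $i,j$ with $iu+jv=0$. Then $K^{*2(i+j)}(0)>0$. This proves Theorem 1(ii).

Both remaining assertions rest on the following lemma.

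**Lemma A.** *Let $\beta\ge0$ be integrable on $A$, and let $0<\theta\le1$. Then*

$$\int\prod_{x\in\xi}\Big[\beta(x)+\theta\!\!\sum_{y\in\xi,\,y\ne x}\!\!K_h(x-y)\Big]\exp\Big(-\int_A\beta-\theta\sum_{y\in\xi}\rho(y)\Big)d\xi=\exp\sum_{k\ge2}\frac{\theta^kt_k(h)}k .$$

Theorem 1(i) is the case $\theta=1$, $\beta=\sum_{y\in\zeta}K_h(\cdot-y)$.

For Theorem 2, note that under Poisson sampling $\xi$ is independent of $\zeta$ and has density $\Pi_{nf}$. Hence $E[W\mid\zeta]$ is the integral of $L_h$ over $\{\Pi_{nf}>0\}$. This gives (3.2) and the case of equality.

Now let $0<\theta<1$, and apply $u^\theta v^{1-\theta}\le\theta u+(1-\theta)v$ to each factor of the product in

$$E[W^\theta\mid\zeta]=\int L_h^\theta\,\Pi_{nf}^{1-\theta}\,d\xi .$$

The result is the integral of Lemma A, with $\beta=(1-\theta)nf+\theta\sum_{y\in\zeta}K_h(\cdot-y)$. By (5.1) and (5.2), $t_k(h)\le\tau$, where $\tau=V/h$. Therefore

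$$\log E\,W^\theta\le\tau\sum_{k\ge2}\frac{\theta^k}k\le\frac{\tau\theta^2}{2(1-\theta)} .$$

Markov's inequality with $\theta=\sqrt{2t}/(\sqrt\tau+\sqrt{2t})$ gives (3.3). Finally, a sample of size $n$ is a Poisson sample conditioned on an event of probability $e^{-n}n^n/n!\ge(e\sqrt n)^{-1}$. This gives the last statement of Theorem 2.

**Proof of Lemma A.** All terms below are nonnegative, so sums and integrals may be rearranged. By (2.2) and the multinomial count,

$$\int\sum_{\xi=\xi_1\sqcup\dots\sqcup\xi_r}F(\xi_1,\dots,\xi_r)\,d\xi=\int\!\cdots\!\int F(\xi_1,\dots,\xi_r)\,d\xi_1\cdots d\xi_r, \tag{5.3}$$

where the sum is over ordered partitions. For finite $\eta\subset A$, write $\beta_\eta=\theta\sum_{y\in\eta}K_h(\cdot-y)$, so that $\int_A\beta_\eta=\theta\sum_{y\in\eta}\rho(y)$.

Expand the product in the lemma as a sum over maps $\pi:\xi\to\xi\cup\{*\}$ without fixed points. The point $x$ contributes $\beta(x)$ if $\pi(x)=*$, and contributes $\theta K_h(x-\pi(x))$ otherwise. Let $F_\beta(\xi)$ be the part of the integrand, exponential included, that comes from maps without cycles.

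For such a map, let $\xi_i$ be the set of points that reach $*$ in exactly $i$ steps. Summing over the maps with given $\xi_1,\dots,\xi_r$ yields

$$F_\beta(\xi)=\sum_{r\ge0}\ \sum_{\substack{\xi=\xi_1\sqcup\dots\sqcup\xi_r\\ \xi_i\ne\emptyset}}\Pi_\beta(\xi_1)\,\Pi_{\beta_{\xi_1}}(\xi_2)\cdots\Pi_{\beta_{\xi_{r-1}}}(\xi_r)\,\Pi_{\beta_{\xi_r}}(\emptyset),$$

where the summand for $r=0$ is $\Pi_\beta(\emptyset)$.

Consider the Markov chain in which $\xi_1$ is Poisson with intensity $\beta$, and $\xi_{i+1}$ is Poisson with intensity $\beta_{\xi_i}$. By (5.3), $\int F_\beta\,d\xi$ is the probability that this chain reaches the empty set. The expected size of $\xi_{k+1}$ is at most $\ell\,\|K_h^{*k}\|_\infty\int_A\beta$, which tends to zero by (5.1). Hence

$$\int F_\beta(\xi)\,d\xi=1\quad\text{for every integrable }\beta\ge0. \tag{5.4}$$

For a general map $\pi$, let $\eta$ be the set of points lying on cycles. On $\eta$, the map is a permutation without fixed points. On $\xi\setminus\eta$, it becomes a map without cycles when the points of $\eta$ are merged with $*$. Summing over the possible parents in $\eta\cup\{*\}$ replaces $\beta$ by $\beta+\beta_\eta$, and the exponential factor changes in the same way. The whole integrand is therefore

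$$\sum_{\eta\subset\xi}\Gamma(\eta)\,F_{\beta+\beta_\eta}(\xi\setminus\eta),\qquad \Gamma(\eta)=\sum_\pi\prod_{x\in\eta}\theta K_h(x-\pi(x)),$$

the last sum being over permutations of $\eta$ without fixed points. By (5.3) and (5.4), its integral is $\int\Gamma(\eta)\,d\eta$.

There are $m!/\prod_k(k^{j_k}j_k!)$ permutations of $m$ points having $j_k$ cycles of length $k$ for each $k$. Thus

$$\int\Gamma(\eta)\,d\eta=\sum_{j_2,j_3,\dots}\ \prod_{k\ge2}\frac{(\theta^kt_k(h)/k)^{j_k}}{j_k!}=\exp\sum_{k\ge2}\frac{\theta^kt_k(h)}k . \qquad\blacksquare$$

## 6. Proof of Theorem 3

The variance part of (1.2) is $n^{-1}\int_A[K_h^2*f-(K_h*f)^2]f^{-1}$. So by (3.4) and (3.5), $\mathrm{MISE}(h)=M_n(h)(1+o(1))$ uniformly on $H_n$. Combining this with (3.7) and Theorem 1(ii) gives, uniformly on $H_n$,

$$-2n^{-1}\log\tilde L(h)-2R=\Big[M_n(h)+\frac{2\ell\kappa}{nh}\Big](1+o_p(1))=M_{n/\gamma}(h)(1+o_p(1)).$$

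This proves (i). It also proves the "if" part of (ii), since $\gamma=1$ for one-sided kernels.

Next it will be shown that, for some $h_*>0$,

$$ch^4\le s_f(h)\le Ch^{2\alpha},\qquad 0<h\le h_*. \tag{6.1}$$

The upper bound follows from (3.4). Since $f$ is not linear on $A$, there is a $\varphi\in C_c^\infty(a,b)$ with $\int f\varphi''\ne0$. Writing $\mu_j=\int u^jK(u)\,du$, Taylor's theorem gives

$$\int\varphi\,(K_h*f-f)=h\mu_1\int f\varphi'+\tfrac12h^2\mu_2\int f\varphi''+O(h^3).$$

Because $\mu_2>0$, this is at least $ch^2$ in absolute value for small $h$. The Schwarz inequality now gives the lower bound.

Put $M^*(t)=\min_{0<h\le h_*}M_t(h)$. By (6.1), for large $t$,

$$ct^{-4/5}\le M^*(t)\le Ct^{-2\alpha/(2\alpha+1)}. \tag{6.2}$$

Any minimizer therefore lies between $ct^{-1/(2\alpha+1)}$ and $Ct^{-\alpha/(4\alpha+2)}$. By the condition on $\delta$, it follows that $\min_{H_n}M_t=M^*(t)$ for $t=n$ and $t=n/\gamma$, once $n$ is large.

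Under the assumption of (iii), any sequence of bandwidths with $M_t(h)/M^*(t)\to1$ is asymptotic to $[V/(2pb_0t)]^{1/(2p+1)}$. Applying this with $t=n$ and $t=n/\gamma$, and substituting into $M_n$, proves (iii).

Finally, suppose that $\gamma>1$ and that $\mathrm{MISE}(\tilde h)/\mathrm{MISE}(h_0)\to1$ in probability. By (i), there is then a nonrandom sequence $h_n\in H_n$ with

$$M_n(h_n)\sim M^*(n),\qquad M_{n/\gamma}(h_n)\sim M^*(n/\gamma).$$

Put $q=\sqrt\gamma$. As functions of $1/t$, $M_t(h_n)$ is linear and $M^*(t)$ is concave. Hence

$$qM^*(n)+M^*(n/q^2)\le(q+1)M^*(n/q)\le(q+1)M_{n/q}(h_n)=qM_n(h_n)+M_{n/q^2}(h_n),$$

and the two ends are asymptotically equal. Thus

$$(q+1)M^*(t/q)\sim qM^*(t)+M^*(t/q^2) \tag{6.3}$$

along the integers. Since $1\le M^*(t')/M^*(t)\le t/t'$ for $t'\le t$, (6.3) also holds for real $t\to\infty$.

Let $r_k=M^*(q^{k-1})/M^*(q^k)$, which lies in $[1,q]$. Then (6.3) says that

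$$r_k=\Psi(r_{k-1})+o(1),\qquad \Psi(r)=\frac q{q+1-r}.$$

The map $\Psi$ is continuous and increasing, and $\Psi(r)<r$ on $(1,q)$. If $r_k$ does not tend to $q$, then for some $r^*\in(1,q)$ one has $r_k\le r^*$ infinitely often. Since $\Psi(r^*)<r^*$, this inequality then holds for all large $k$. The upper limit $\bar r$ of the sequence satisfies $\bar r\le\Psi(\bar r)$ and $\bar r<q$, so $\bar r=1$.

Thus $r_k$ tends to $1$ or to $q$, and $\log M^*(q^k)/\log q^k$ tends to $0$ or to $-1$. Both cases contradict (6.2). This completes the proof of (ii). $\blacksquare$

## 7. Proof of Theorem 4

By rescaling, assume that $K$ is supported in $[-1,1]$. For $\phi\ge0$ with $K*\phi>0$ on $\{\phi>0\}$, define

$$J(\phi)=\int_{\{\phi>0\}}\phi\log\frac{K*\phi}{\phi}.$$

For a nonnegative kernel, Jensen's inequality would give $J(\phi)\le0$. The theorem will follow from the failure of this inequality.

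**Lemma B.** *For some $T$ there is a bounded $\phi\ge0$, vanishing outside $[0,T]$, such that $c\phi\le K*\phi\le C\phi$ on $\{\phi>0\}$ and $J(\phi)>0$.*

To deduce the theorem, put $\phi_\varepsilon=\phi1_{\{\phi>\varepsilon\}}$. As $\varepsilon\to0$,

$$\|K*\phi_\varepsilon-K*\phi\|_\infty\le\varepsilon\,\|K\|_\infty\,|\{0<\phi\le\varepsilon\}|=o(\varepsilon).$$

Hence $K*\phi_\varepsilon/(K*\phi)\to1$ uniformly on $\{\phi>\varepsilon\}$, and $J(\phi_\varepsilon)\to J(\phi)$. Since $J$ is homogeneous of degree one, it may now be assumed that $\phi$ is a probability density, and that $\phi$ and $K*\phi$ are both bounded away from zero on $\{\phi>0\}$.

For $h\le h_1=\ell/(T+2)$, let $f(x)=h^{-1}\phi((x-a-h)/h)$. This density is supported in $[a+h,b-h]$. There $\rho=1$, and the points of $\zeta$ contribute nothing to the product in (2.1). For a sample of size $m$ from $f$, put

$$U_m=\prod_{j=1}^m\hat f_j^+(X_j,h)\big/f(X_j).$$

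Since $K$ is uniformly continuous, the uniform law of large numbers gives $\max_j|\hat f_j(X_j,h)-K_h*f(X_j)|\to0$ almost surely. Therefore $m^{-1}\log U_m\to J(\phi)$ almost surely. As $W(h)=(1-1/n)^nU_n$, this proves (ii).

It also shows that $EU_m\ge\frac12e^{mJ(\phi)/2}$ for large $m$. Restricting each variable in (2.2) to $\{f>0\}$, the $m$-th term of $Z(h,\zeta)$ is at least

$$\exp\Big(-\sum_{y\in\zeta}\rho(y)\Big)\,\frac{(m-1)^me^{-m}}{m!}\,EU_m .$$

By Stirling's formula this tends to infinity, which proves (i).

**Proof of Lemma B.** Functions in $L^2[0,T]$ are extended by zero, and $\|\psi\|_I$ denotes the $L^2$ norm over $I$. Relations that hold almost everywhere on $\{\phi>0\}$ can be made to hold everywhere on it by setting $\phi=0$ on a null set. Let

$$Q(\psi)=\langle\psi,\psi-K*\psi\rangle .$$

The transform $\chi$ is real, and $Q$ has Fourier multiplier $1-\chi$.

*Case 1: $\chi(\omega_0)>1$ for some $\omega_0$.*

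The nonnegative function $\psi=(1+\cos\omega_0x)1_{[0,T]}$ has $Q(\psi)=\frac12T(1-\chi(\omega_0))+O(1)$, which is negative for large $T$. Convolution with $K$ is compact on $L^2[0,T]$. So $\langle\phi,K*\phi\rangle$ attains a maximum $\lambda>1$ on the weakly compact set $\{\phi\ge0,\ \|\phi\|\le1\}$.

Vary the maximizer in the directions $\phi v$, with $v$ bounded. This gives $K*\phi=\lambda\phi$ on $\{\phi>0\}$. Hence $\phi$ is bounded, and $J(\phi)=\log\lambda\int\phi>0$.

*Case 2: $\chi\le1$ everywhere.*

The function $\chi$ is entire and tends to zero at $\pm\infty$. So $1-\chi$ has finitely many real zeros $\omega_j$, of even orders $2\nu_j$. Let $2\nu$ be the order at the origin. The assumption $\mu_2\le0$ forces $\nu\ge2$. The moments $\mu_1,\dots,\mu_{2\nu-1}$ vanish, and $\sigma=\mu_{2\nu}/(2\nu)!$ is not zero.

First a local bound in terms of $Q$ is needed. Let

$$\Delta(z)=\prod_j(1-ze^{-i\omega_j})^{\nu_j}=\sum_{k=0}^Dd_kz^k,\qquad d_0=1.$$

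The ratio $|\Delta(e^{i\omega})|^2/(1-\chi(\omega))$ is bounded on the line. Plancherel's theorem therefore gives $\|\sum_kd_k\psi(\cdot-k)\|^2\le CQ(\psi)$. Isolating the term $k=0$, and then reflecting, one finds for every real $y$ and every $\psi\in L^2(\mathbb R)$ that

$$\begin{aligned}\|\psi\|_{[y,y+1]}&\le C\big(Q(\psi)^{1/2}+\|\psi\|_{[y-D,y]}\big),\\ \|\psi\|_{[y-1,y]}&\le C\big(Q(\psi)^{1/2}+\|\psi\|_{[y,y+D]}\big).\end{aligned} \tag{7.1}$$

Iterating (7.1) shows that $Q$ is coercive on $L^2[0,T]$ for each $T$. From here on $T$ is large, and constants do not depend on it.

Next an approximate solution is constructed. Choose $\Phi\in C^\infty[0,1]$, positive on $(0,1)$ and symmetric about $1/2$, with

$$\Phi(u)=u^\nu-\operatorname{sgn}(\sigma)\,u^{2\nu-1},\qquad 0\le u\le\tfrac14 .$$

This is where the order of the kernel is used. Since $2\nu-1>\nu$, the second term may have either sign without making $\Phi$ negative. By symmetry,

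$$c_0:=\sigma\int_0^1\Phi^{(2\nu)}=-2\sigma\,\Phi^{(2\nu-1)}(0)=2|\sigma|(2\nu-1)!>0 .$$

Put $\phi_0(x)=\Phi(x/T)1_{[0,T]}(x)$ and $B=[T/8,7T/8]$. Convolution with $K$ reproduces polynomials of degree below $2\nu$. Hence, on $[0,T]$,

$$K*\phi_0-\phi_0=v_0+r,$$

where $v_0$ is supported in $B$, and $r$ is supported in $[0,1]\cup[T-1,T]$ with $|r|\le CT^{-\nu}$. By Taylor's theorem, $v_0(x)=\sigma T^{-2\nu}\Phi^{(2\nu)}(x/T)+O(T^{-2\nu-1})$ on $B$. Therefore

$$|v_0|\le CT^{-2\nu},\qquad \int v_0=c_0T^{1-2\nu}+O(T^{-2\nu}). \tag{7.2}$$

The error $r$ at the edges is now removed by solving an obstacle problem. Let $\varepsilon=T^{1/2-2\nu}$, and let $\phi$ minimize

$$Q(\phi)+2\langle v_0,\phi\rangle+\varepsilon\|\phi-\phi_0\|_B^2$$

over the nonnegative functions in $L^2[0,T]$. A minimizer exists because the functional is continuous, convex and coercive. With $\psi=\phi-\phi_0$, half of the gradient is

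$$g=\phi-K*\phi+v_0+\varepsilon1_B\psi=\psi-K*\psi-r+\varepsilon1_B\psi .$$

Minimality gives $g\ge0$ on $[0,T]$ and $g=0$ on $\{\phi>0\}$. It follows that $\langle g,\psi\rangle=-\langle g,\phi_0\rangle\le0$. Using (7.1) at $y=0$ and $y=T$,

$$Q(\psi)+\varepsilon\|\psi\|_B^2\le\langle r,\psi\rangle\le CT^{-\nu}Q(\psi)^{1/2}.$$

Hence

$$Q(\psi)\le CT^{-2\nu},\qquad \|\psi\|_B\le CT^{-1/4}. \tag{7.3}$$

By (7.1) at the endpoints of $B$, the second bound extends to the set of points within distance one of $B$. So $|K*\psi|\le CT^{-1/4}$ on $B$.

On $B$ one has $g=(1+\varepsilon)\psi-K*\psi\ge0$, and thus $\psi\ge-CT^{-1/4}$. Since $\phi_0$ is bounded away from zero on $B$, it follows that $\phi\ge c$ on $B$ for large $T$. Then $g=0$ on $B$, and so $|\psi|\le CT^{-1/4}$ there.

It has now been shown that

$$K*\phi=\phi+v\quad\text{on }\{\phi>0\},\qquad v=v_0+\varepsilon1_B\psi,$$

where $v$ is supported in $B$ and $|v|\le CT^{1/4-2\nu}$. In particular $\phi$ is bounded, and $\frac12\phi\le K*\phi\le2\phi$ on $\{\phi>0\}$. By (7.2) and (7.3),

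$$\int v=c_0T^{1-2\nu}+O(T^{3/4-2\nu}),\qquad \int v^2=O(T^{3/2-4\nu}).$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$J(\phi)=\int_B\phi\log\Big(1+\frac v\phi\Big)\ge\int v-C\int v^2=c_0T^{1-2\nu}(1+o(1)).$$

This is positive for large $T$, which proves Lemma B and with it Theorem 4. $\blacksquare$

## References

Brémaud, P. and Massoulié, L. (2001). Hawkes branching point processes without ancestors. *J. Appl. Probab.* 38, 122–135.

Brewer, M. J. (2000). A Bayesian model for local smoothing in kernel density estimation. *Statist. Comput.* 10, 299–309.

Chow, Y. S., Geman, S. and Wu, L. D. (1983). Consistent cross-validated density estimation. *Ann. Statist.* 11, 25–38.

Cronie, O. and van Lieshout, M. N. M. (2018). A non-model-based approach to bandwidth selection for kernel estimators of spatial intensity functions. *Biometrika* 105, 455–462.

Gessel, I. M. (1987). A combinatorial proof of the multivariable Lagrange inversion formula. *J. Combin. Theory Ser. A* 45, 178–195.

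Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* 56, 367–380.

Habbema, J. D. F., Hermans, J. and van den Broek, K. (1974). A stepwise discrimination analysis program using density estimation. *Compstat 1974*, 101–110. Physica Verlag, Vienna.

Hall, P. (1982). Cross-validation in density estimation. *Biometrika* 69, 383–390.

Hall, P. (1987). On Kullback–Leibler loss and density estimation. *Ann. Statist.* 15, 1491–1519.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11, 493–503.

Jansen, S., Kuna, T. and Tsagkarogiannis, D. (2020). Lagrange inversion and combinatorial species with uncountable color palette. arXiv:2008.10862.

Jensen, J. L. W. V. (1902). Sur une identité d'Abel et sur d'autres formules analogues. *Acta Math.* 26, 307–318.

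Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Math. J.* 21, 501–509.

Marron, J. S. (1984). An asymptotically efficient solution to the bandwidth problem of kernel density estimation (revised). North Carolina Institute of Statistics Mimeo Series #1545. Published version: *Ann. Statist.* 13 (1985), 1011–1023.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* 117, 16880–16890.

Whittle, P. (1954). On stationary processes in the plane. *Biometrika* 41, 434–449.

Zhang, X., King, M. L. and Hyndman, R. J. (2006). A Bayesian approach to bandwidth selection for multivariate kernel density estimation. *Comput. Statist. Data Anal.* 50, 3009–3031.
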